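# HYBRID PROJECTION METHODS WITH NEARLY OPTIMAL SELECTION TECHNIQUES FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many operator evaluations are needed to solve approximately a split common fixed point problem for $m$ demicontractive operators. A solution is assumed to lie in a given ball of radius $R$, and the demicontractivity constants and the norm of the linear operator are held fixed. We seek a point within $\varepsilon$ of the convex hull of the $\varepsilon$-fixed points of each operator. With $\kappa=R/\varepsilon$, selecting the largest residual costs order $m\kappa^2$ evaluations in the worst case. We construct a deterministic hybrid projection method that needs $O(m\kappa\sqrt{\ln m}+\kappa^2)$ evaluations and a randomized one that needs $O(m(\kappa\ln m)^{2/3}+\kappa^2)$ in expectation. In infinite dimension both bounds are optimal apart from the logarithms, and for the mean square error the deterministic complexity has exactly the order $m\kappa+\kappa^2$. The upper bounds also hold for minimizing the maximum of $m$ convex $1$-Lipschitz functions over the ball, where the best deterministic bound known to us was $O(m\kappa^2)$.

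**Keywords:** split common fixed point problem, multiple-sets split feasibility problem, hybrid projection method, selection technique, oracle complexity.

**MSC2020:** 47J25, 47H10, 65K10, 90C25, 90C60.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and $A:\mathcal H_1\to\mathcal H_2$ a bounded linear operator with adjoint $A^*$. Put $I_1=\{1,\dots,s\}$, $I_2=\{1,\dots,t\}$ and $m=s+t\ge2$. Given operators $S_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$, the split common fixed point problem (SCFPP) asks for a point of

$$\Omega:=\Big\{x\in\bigcap_{i\in I_1}Fix(S_i):\ Ax\in\bigcap_{j\in I_2}Fix(T_j)\Big\}.\tag{1}$$

The problem goes back to Censor and Segal [5], and Moudafi [9] treated demicontractive operators. Yao, Guo and Zhu [16] used a selection technique that works in each iteration with the operators of largest residual; see [4] for recent work on such controls. Mouktonglang and Suparatulatorn [10] combined this selection with inertia and the hybrid method of Nakajo and Takahashi [11].

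Inertia and selection are meant to save work. However, finding the largest residual takes $m$ evaluations in every iteration. We ask how much of this work is really necessary.

After a translation we may start from the origin. Let $B$ be the closed ball of radius $R$ about it, and define the residuals

$$r_i(x)=\|x-S_ix\|\quad(i\in I_1),\qquad r_{s+j}(x)=\|Ax-T_jAx\|\quad(j\in I_2).$$

Put $K_i(\varepsilon)=\operatorname{conv}\{x\in B:r_i(x)\le\varepsilon\}$. We call $x$ an *$\varepsilon$-solution* if

$$\operatorname{dist}(x,K_i(\varepsilon))\le\varepsilon\qquad(i=1,\dots,m),\tag{2}$$

and a *mean square $\varepsilon$-solution* if the mean of the squares of these distances is at most $\varepsilon^2$.

For subgradient projections of Lipschitz convex functions, (2) implies the usual $O(\varepsilon)$ bound on the constraint values. For operators with a linear error bound it implies residuals of size $O(\varepsilon)$. For the whole demicontractive class some relaxation of this kind is needed: if the residuals themselves must be small, no deterministic method improves on the order of cost of the largest residual rule (Proposition 5.1).

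Write $\kappa=R/\varepsilon$, and suppose that $\Omega\cap B\ne\emptyset$. For fixed demicontractivity constants and fixed $\|A\|$, we prove the following bounds on the number of evaluations, up to constant factors. The lower bounds are for infinite-dimensional spaces and $\kappa\ge8$.

| Methods | Upper bound | Lower bound |
|---|---|---|
| all operators evaluated at every point | $m\kappa^2$ | $m\kappa^2$ |
| deterministic, mean square error | $m\kappa+\kappa^2$ | $m\kappa+\kappa^2$ |
| deterministic | $m\kappa\sqrt{\ln m}+\kappa^2$ | $m\kappa+\kappa^2$ |
| randomized | $m(\kappa\ln m)^{2/3}+\kappa^2$ | $m\kappa^{2/3}+\kappa^2$ |

For $m$ of order $\kappa$, the mean square problem for $m$ operators thus costs no more, in order, than the problem for one.

The closest earlier results concern the maximum of $m$ convex Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [3] improved the $O(m\kappa^2)$ bound of the subgradient method to $\widetilde O(m\kappa^{2/3}+\kappa^{8/3})$ and proved the lower bound $m\kappa^{2/3}$. Asi et al. [1] reduced the second term to $\kappa^2$. These methods are randomized, and they sample with weights computed from function values, which an operator or a separation oracle does not supply. Renegar and Zhou [13] use sampling to satisfy most, but not all, of the constraints. We know no earlier deterministic improvement of $O(m\kappa^2)$ without smoothness or access to proximal maps.

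Our main contribution is the deterministic method. It is a shrinking projection method [14] in which the anchor runs around a closed polygon during each pass through the operators. The sides of the polygon are built from differences of earlier iterates and take the place of an inertial term. The selection rule orders these sides and uses no evaluations.

Several ingredients are classical. The potential argument follows Blackwell's approachability [2] and the analysis of regularized leader methods [6]. The ordering is a Steinitz-type rearrangement, an idea used for incremental gradient methods in [8]. The randomized method uses Clarkson's reweighting [7]. The lower bounds adapt constructions from [3, 12, 15].

## 2. Preliminaries

We write $P_V$ for the metric projection onto a nonempty closed convex set $V$.

**Definition 2.1.** *An operator $S$ with $Fix(S)\neq\emptyset$ is $\beta$-demicontractive, where $\beta\in[0,1)$, if*

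$$\langle x-Sx,x-v\rangle\ge\frac{1-\beta}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }v\in Fix(S).\tag{3}$$

*We say that $I-S$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.*

The set $Fix(S)$ consists exactly of those $v$ that satisfy (3) for all $x$. Hence it is closed and convex.

Our methods use the operators only through the following notion.

**Definition 2.2.** *Let $Z\subset\mathcal H_1$ and $\delta>0$. A $\delta$-test for $Z$ is a deterministic rule which, given $x\in B$, either accepts $x$ or returns a set $D$ with $Z\subset D$ and $\operatorname{dist}(x,D)\ge\delta$. The set $D$ is a closed half-space or is empty.*

**Lemma 2.1.** *Let the $S_i$ be $\beta$-demicontractive, the $T_j$ be $\mu$-demicontractive, and*

$$\Gamma=\max\Big\{\frac2{1-\beta},\frac{2\|A\|}{1-\mu}\Big\}.$$

*For each $i\le m$ there is an $(\varepsilon/\Gamma)$-test for $\Omega$ that accepts $x$ exactly when $r_i(x)\le\varepsilon$. It uses one evaluation of the corresponding operator and at most one application each of $A$ and $A^*$.*

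*Proof.* If the residual exceeds $\varepsilon$, return

$$\Big\{v:\langle x-S_ix,x-v\rangle\ge\tfrac{1-\beta}2r_i(x)^2\Big\}\quad\text{or}\quad\Big\{v:\langle A^*(I-T_j)Ax,x-v\rangle\ge\tfrac{1-\mu}2r_{s+j}(x)^2\Big\},$$

respectively. These sets contain $\Omega$ by (3). Their normal vectors have norms at most $r_i(x)$ and $\|A\|r_{s+j}(x)$, which gives the bound on the distance. □

Now fix $m$ $\delta$-tests for a common set $Z$. Let $K_i$ be the convex hull of the points accepted by test $i$.

**Procedure Visit$(V,a,i)$.** Here $V\subset B$ is nonempty, closed and convex, and $a\in\mathcal H_1$ is called the anchor. Compute $v=P_Va$ and apply test $i$ to $v$.

- If $v$ is accepted, return $(V,v)$.
- If the test returns $D$ and $V\cap D\ne\emptyset$, replace $V$ by $V\cap D$ and repeat. We call this a *cut*.
- If the test returns $D$ and $V\cap D=\emptyset$, raise a *flag* and return $(V,v)$.

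We also allow the index $i=0$, for which $(V,P_Va)$ is returned without any test.

All sets $V$ below arise from $B$ by cuts, so they contain $Z\cap B$. A flag therefore proves that $Z\cap B=\emptyset$. It does not interrupt the computation. A visit with $i\ge1$ and $M$ cuts uses $M+1$ tests, and it returns a point of $K_i$ unless it raises a flag.

Define

$$h(V,a)=\min_{v\in V}\Big\{\tfrac12\|v\|^2-\langle a,v\rangle\Big\}.$$

The minimum is attained at $P_Va$, and $h(V,0)=\frac12\operatorname{dist}(0,V)^2\in[0,R^2/2]$.

**Lemma 2.2.** *(i) If $V'\subset V$ are nonempty, closed and convex, then*
$$h(V',a)-h(V,a)\ge\tfrac12\|P_{V'}a-P_Va\|^2.$$

*(ii) Every visit terminates. If Visit$(V,a,i)$ makes $M$ cuts and returns $(V',v)$, then*

$$h(V',a)-h(V,a)\ge\tfrac12\max\{M\delta^2,\ \|v-P_Va\|^2\}.$$

*Proof.* The function being minimized is $1$-strongly convex, which gives (i). Each cut moves the projection by at least $\delta$, so it raises $h(\cdot,a)$ by at least $\delta^2/2$. Since $h(\cdot,a)\le R^2/2+R\|a\|$, there are finitely many cuts, and (ii) follows. □

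In particular, with anchor $0$ there are at most $R^2/\delta^2$ cuts in total. Testing all $m$ operators before each cut gives the upper bound in the first row of the table.

For $p\ge2$ and $F=(F_1,\dots,F_m)\in\mathcal H_1^m$, put

$$\|F\|_p=\Big(\frac1m\sum_{i=1}^m\|F_i\|^p\Big)^{1/p},\qquad\Phi(F)=\frac{\|F\|_p^2}{2(p-1)},\qquad\lambda_i(F)=\frac{\|F_i\|^{p-2}F_i}{m(p-1)\|F\|_p^{p-2}},$$

with $\lambda_i(0)=0$.

**Lemma 2.3.** *For all $F,G\in\mathcal H_1^m$,*

$$\sum_{i=1}^m\|\lambda_i(F)\|\le\frac{\|F\|_p}{p-1},\qquad\Phi(F+G)\le\Phi(F)+\sum_{i=1}^m\langle\lambda_i(F),G_i\rangle+\frac12\|G\|_p^2.$$

*Proof.* The first bound is the inequality of power means. For the second, let $G\ne0$ and $\varphi(\tau)=\|F+\tau G\|_p^p$. Hölder's inequality gives

$$\varphi''\le\frac{p(p-1)}m\sum_i\|F_i+\tau G_i\|^{p-2}\|G_i\|^2\le p(p-1)\varphi^{1-2/p}\|G\|_p^2.$$

As $2/p\le1$, we obtain $(\varphi^{2/p})''\le2(p-1)\|G\|_p^2$ wherever $\varphi>0$, that is, at all points but at most one. The function $\tau\mapsto\Phi(F+\tau G)$ is $C^1$, with derivative $\sum_i\langle\lambda_i(F),G_i\rangle$ at $0$. Integrating twice proves the claim. □

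## 3. Main results

We first work with $m$ arbitrary $\delta$-tests for a set $Z$, and then return to the SCFPP. Throughout, $0<\varepsilon\le R$ and $\kappa=R/\varepsilon$.

---

**Algorithm 3.1**

**Initialization:** Choose $p\ge2$ and $N\in\mathbb N$. Set

$$\rho=\frac{2R}{\sqrt{p-1}},\qquad\eta=\frac{R^2}{20N\rho},\qquad V=B,\qquad F=0.$$

**Iterative Steps:** For $k=1,\dots,N$, carry out the following pass.

**Step 1.** Put $\lambda_i=\lambda_i(F)$ for $1\le i\le m$ and $\lambda_0=-\sum_{i=1}^m\lambda_i$. For $0\le i\le m$, place $n_i=\max\{1,\lceil\|\lambda_i\|/\eta\rceil\}$ copies of the pair $(i,\lambda_i/n_i)$ in a list. Set $a=0$.

**Step 2.** While the list is not empty:

- select and remove a pair $(i,b)$ with the largest $\langle a,b\rangle$;
- replace $a$ by $a-b$;
- compute $(V,v):=\mathrm{Visit}(V,a,i)$ and record $v$ under the index $i$.

**Step 3.** Let $y_i^k$ be the mean of the $n_i$ points recorded under $i$ in this pass. For $1\le i\le m$, add $y_i^k-y_0^k$ to $F_i$.

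**Output:** $x=\frac1N\sum_{k=1}^Ny_0^k$.

---

**Theorem 3.1.** *Let $N=\lceil2\sqrt{p-1}\,\kappa\rceil$. Algorithm 3.1 uses at most*

$$3\sqrt{p-1}\,m\kappa+720\kappa^2+8R^2/\delta^2$$

*tests. Unless it raises a flag, its output $x\in B$ satisfies*

$$\Big(\frac1m\sum_{i=1}^m\operatorname{dist}(x,K_i)^p\Big)^{1/p}\le\varepsilon.$$

*With $p=\max\{2,\ln m\}$ and $\varepsilon/e$ in place of $\varepsilon$, it uses $O(m\kappa\sqrt{\ln m}+\kappa^2+R^2/\delta^2)$ tests and, unless it raises a flag, achieves $\max_i\operatorname{dist}(x,K_i)\le\varepsilon$.*

*Proof.* Let $V_k$ and $F^k$ be the values of $V$ and $F$ after pass $k$, and let $M_k$ be the number of cuts in that pass. Put

$$\Delta_k=h(V_k,0)-h(V_{k-1},0),\qquad G_i^k=y_i^k-y_0^k,\qquad\alpha^2=2\eta\rho=\frac{R^2}{10N}.$$

Then $\Delta_k\ge0$ and $\sum_k\Delta_k\le R^2/2$.

In Claims 1–3 we consider a pass $k$ with $\Phi(F^{k-1})\le2R^2$. By Lemma 2.3, $\sum_{i\ge1}\|\lambda_i\|\le\rho$, and so $\sum_{i\ge0}\|\lambda_i\|\le2\rho$. Each vector $b$ in the list has norm at most $\eta$. Hence

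$$\sum_{\text{list}}\|b\|^2\le\eta\sum_{i=0}^m\|\lambda_i\|\le\alpha^2.\tag{4}$$

**Claim 1.** *Throughout the pass $\|a\|\le\alpha$, and at its end $a=0$.*

The vectors in the initial list sum to zero. Thus $a$ is always the sum of the vectors still in the list, and it vanishes at the end. The inner products of these vectors with $a$ sum to $\|a\|^2$, so the selected one has $\langle a,b\rangle\ge0$. Therefore $\|a-b\|^2\le\|a\|^2+\|b\|^2$, and (4) gives the bound.

**Claim 2.** $\displaystyle\sum_{i=1}^m\langle\lambda_i,G_i^k\rangle+\frac{\delta^2}4M_k\le\Delta_k+\alpha^2$.

Consider one round of Step 2, in which $a$ becomes $a'=a-b$ and $V$ becomes $V'$. Suppose that it makes $M$ cuts and records $v$. Let $w=P_Va'$. Since $w\in V$,

$$h(V,a')=\tfrac12\|w\|^2-\langle a,w\rangle+\langle b,w\rangle\ge h(V,a)+\langle b,w\rangle.$$

By Lemma 2.2(ii),

$$h(V',a')\ge h(V,a')+\tfrac14M\delta^2+\tfrac14\|v-w\|^2.$$

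Also $\langle b,w\rangle\ge\langle b,v\rangle-\|b\|^2-\frac14\|v-w\|^2$. Together these give

$$h(V',a')-h(V,a)\ge\langle b,v\rangle+\tfrac14M\delta^2-\|b\|^2.\tag{5}$$

Sum (5) over the pass. The anchor starts and ends at $0$, so the left sides add up to $\Delta_k$. The terms $\langle b,v\rangle$ add up to

$$\sum_{i=0}^m\langle\lambda_i,y_i^k\rangle=\sum_{i=1}^m\langle\lambda_i,G_i^k\rangle.$$

The claim now follows from (4).

**Claim 3.** $\frac12\|G^k\|_p^2\le4\alpha^2+2\Delta_k$.

Any two points recorded in the pass have the form $P_Va$ and $P_{V'}a'$, where $V_k\subset V'\subset V\subset V_{k-1}$. Projections are nonexpansive, so Claim 1 and Lemma 2.2(i) give

$$\|P_Va-P_{V'}a'\|\le2\alpha+\|P_V0-P_{V'}0\|\le2\alpha+\sqrt{2\Delta_k}.$$

Each $G_i^k$ is an average of such differences and obeys the same bound. Squaring proves the claim.

**Claim 4.** *For every $k\le N$,* $\displaystyle\Phi(F^k)+\frac{\delta^2}4\sum_{l\le k}M_l\le2R^2$.

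This is clear for $k=0$. Suppose that it holds for all indices below $k$. Then Claims 2 and 3 apply to every pass $l\le k$, and Lemma 2.3 yields

$$\Phi(F^l)-\Phi(F^{l-1})+\frac{\delta^2}4M_l\le3\Delta_l+5\alpha^2.$$

The right sides sum to at most $\frac32R^2+5N\alpha^2=2R^2$.

**Claim 5.** *The asserted bounds hold.*

If no flag is raised, then $x_i=\frac1N\sum_ky_i^k$ belongs to $K_i$, and $x_i-x=F_i^N/N$. By Claim 4,

$$\|F^N\|_p/N\le2R\sqrt{p-1}/N\le\varepsilon.$$

Claim 4 also bounds the total number of cuts by $8R^2/\delta^2$. In each pass, the number of visits with $i\ge1$ is at most

$$m+\frac\rho\eta=m+\frac{80N}{p-1}.$$

Since $N\le3\sqrt{p-1}\,\kappa$, the count of tests follows. The last assertion follows from $\max_i\|F_i\|\le m^{1/p}\|F\|_p\le e\|F\|_p$. □

With random selection, fewer passes suffice.

---

**Algorithm 3.2**

**Initialization:** Choose $N,n\in\mathbb N$. Set $\omega=2R/\sqrt N$, $V=B$ and $w_1=\dots=w_m=1$.

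**Iterative Steps:** For $k=1,\dots,N$, carry out the following round.

**Step 1.** Put $\pi_i^k=w_i/\sum_jw_j$, $q_i^k=\frac1{2m}+\frac12\pi_i^k$ and $W_0=V$. For $l=1,\dots,n$, draw $i_l$ independently from $q^k$, and let $W_l$ be the set returned by Visit$(W_{l-1},0,i_l)$.

**Step 2.** Draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and put $z_k=P_{W_\tau}0$. For each $i=1,\dots,m$ compute $(U_i,y_i^k):=\mathrm{Visit}(W_\tau,0,i)$, always starting from the same set $W_\tau$.

**Step 3.** Replace $V$ by a set farthest from the origin among $W_n,U_1,\dots,U_m$. Let $\gamma_k$ be the resulting increase of $\operatorname{dist}(0,V)^2$. If $\gamma_k\le\omega^2$, call the round *good* and multiply each $w_i$ by $1+\|y_i^k-z_k\|/\omega$.

**Output:** The mean $x$ of the $z_k$ and the means $x_i$ of the $y_i^k$, all taken over the good rounds.

---

**Theorem 3.2.** *Let*

$$N=\lceil(16\kappa\ln m)^{2/3}\rceil,\qquad n=\lceil(144\kappa^2+R^2/\delta^2)/N\rceil.$$

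*Repeat Algorithm 3.2 independently until $\max_i\|x-x_i\|\le\varepsilon$. The expected total number of tests is $O(m(\kappa\ln m)^{2/3}+\kappa^2+R^2/\delta^2)$. Unless a flag is raised, the final $x\in B$ satisfies $\max_i\operatorname{dist}(x,K_i)\le\varepsilon$.*

*Proof.* We analyze one run. We have $\gamma_k\ge0$ and $\sum_k\gamma_k\le R^2=N\omega^2/4$. So at least $3N/4$ rounds are good.

Let $g(W,i)$ be the increase of $\operatorname{dist}(0,W)^2$ produced by Visit$(W,0,i)$. In round $k$, put $g_i^k=g(W_\tau,i)$ and $d_i^k=\|y_i^k-z_k\|$. Lemma 2.2(ii) and Step 3 give

$$(d_i^k)^2\le g_i^k\le\gamma_k.\tag{6}$$

**Claim 1.** $\mathbb E\sum_k\sum_iq_i^kg_i^k\le R^2/n$.

Condition on the rounds before $k$. The index $i_l$ is independent of $W_{l-1}$, and $\tau$ is independent of Step 1. Hence

$$\mathbb E\sum_iq_i^kg_i^k=\frac1n\,\mathbb E\sum_{l=1}^ng(W_{l-1},i_l)\le\frac{\mathbb E\gamma_k}n.$$

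Summing over $k$ proves the claim.

**Claim 2.** *The expected number of tests is at most $3Nm+2Nn$.*

By Lemma 2.2(ii), Step 1 uses at most $Nn+R^2/\delta^2\le2Nn$ tests over all rounds. Step 2 uses at most $Nm+\delta^{-2}\sum_{k,i}g_i^k$. Since $q_i^k\ge1/(2m)$, Claim 1 bounds the expectation of the last term by $2mR^2/(n\delta^2)\le2Nm$.

**Claim 3.** $\mathbb E\max_i\|x-x_i\|\le\varepsilon/2$.

Put $Y=\sum_k\sum_j\pi_j^kd_j^k$. Since $\pi_j^k\le2q_j^k$, the Cauchy–Schwarz inequality, (6) and Claim 1 give $\mathbb EY\le R\sqrt{2N/n}$.

In a good round $d_i^k\le\omega$ by (6). We use $2^\sigma\le1+\sigma\le e^\sigma$ for $\sigma\in[0,1]$. The final weights then satisfy

$$\frac{\ln2}\omega\sum_{k\text{ good}}d_i^k\le\ln w_i\le\ln\sum_jw_j\le\ln m+\frac Y\omega.$$

Consequently,

$$\mathbb E\max_i\|x-x_i\|\le\frac{4(\omega\ln m+\mathbb EY)}{3N\ln2}\le\frac{4R\ln m}{N^{3/2}}+\frac{3R}{\sqrt{Nn}}\le\frac\varepsilon2.$$

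By Claim 3, each run meets the stopping condition with probability at least $1/2$. The expected total cost is therefore at most twice the bound in Claim 2. If no flag is raised, then $x_i\in K_i$ for all $i$. □

We now return to the SCFPP.

**Theorem 3.3.** *Let the $S_i$ be $\beta$-demicontractive and the $T_j$ be $\mu$-demicontractive, and suppose that $\Omega\cap B\ne\emptyset$. Use the tests of Lemma 2.1.*

*(a) Algorithm 3.1 finds a mean square $\varepsilon$-solution with $O(m\kappa+\Gamma^2\kappa^2)$ evaluations, and an $\varepsilon$-solution with $O(m\kappa\sqrt{\ln m}+\Gamma^2\kappa^2)$ evaluations. It needs no knowledge of $\|A\|$.*

*(b) Given $\Gamma$, repetition of Algorithm 3.2 finds an $\varepsilon$-solution with $O(m(\kappa\ln m)^{2/3}+\Gamma^2\kappa^2)$ expected evaluations.*

*(c) If all $I-S_i$ and $I-T_j$ are demiclosed at zero, the $\varepsilon$-solutions found in (a) converge strongly to $P_\Omega0$ as $\varepsilon\to0$.*

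*Proof.* No flag can be raised, $K_i=K_i(\varepsilon)$ and $\delta=\varepsilon/\Gamma$. So (a) and (b) follow from Theorems 3.1 and 3.2.

For (c), let $x^*=P_\Omega0$, and let $x^l$ be the outputs for a sequence $\varepsilon_l\to0$. Every set $V$ contains $x^*$, so every recorded point has norm at most $\|x^*\|+\alpha$. Here $\alpha\to0$ as $l\to\infty$. Thus

$$\limsup_l\|x^l\|\le\|x^*\|.\tag{7}$$

Let $z$ be a weak cluster point of $\{x^l\}$, and fix $i$. The set $Z_i=\{x\in B:r_i(x)=0\}$ is nonempty, closed and convex. Suppose that $z\notin Z_i$. Choose $\nu$ and $\sigma$ with

$$\langle\nu,z\rangle>\sigma>\sup_{v\in Z_i}\langle\nu,v\rangle.$$

For small $\varepsilon$, every $x\in B$ with $r_i(x)\le\varepsilon$ satisfies $\langle\nu,x\rangle\le\sigma$. Otherwise weak compactness and demiclosedness would produce a point $v\in Z_i$ with $\langle\nu,v\rangle\ge\sigma$. The same inequality then holds on $K_i(\varepsilon)$, and (2) gives $\langle\nu,z\rangle\le\sigma$, a contradiction.

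Hence $z\in\Omega$, and (7) forces $z=x^*$. So $x^l\rightharpoonup x^*$, and by (7) the convergence is strong. □

**Remark 3.1.** Suppose that $\operatorname{dist}(\cdot,Fix(S_i))\le\Lambda r_i$ on $B$. This distance is convex and $1$-Lipschitz, so it is at most $(\Lambda+1)\varepsilon$ at every $\varepsilon$-solution $x$. Then (3) gives $r_i(x)\le2(\Lambda+1)\varepsilon/(1-\beta)$. The same holds for $T_j$, with $\mu$ for $\beta$ and $\Lambda+\|A\|$ for $\Lambda+1$.

## 4. Multiple-sets split feasibility problem

Let $C_i\subset\mathcal H_1$ $(i\in I_1)$ and $Q_j\subset\mathcal H_2$ $(j\in I_2)$ be closed convex sets. We seek $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$.

Suppose first that each set is given only by a separation oracle. At a point $y$, the oracle either confirms membership or returns a unit vector $\nu$ with $\langle\nu,v-y\rangle\ge0$ for all $v$ in the set.

**Theorem 4.1.** *Let $r>0$ be given. Suppose that for some $x^*\in B$, the balls of radius $r$ about $x^*$ and $Ax^*$ lie in all $C_i$ and all $Q_j$, respectively. Put $\delta=r/\max\{1,\|A\|\}$. A point $x$ with*

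$$\operatorname{dist}(x,C_i)\le\varepsilon\quad(i\in I_1),\qquad\operatorname{dist}(Ax,Q_j)\le\|A\|\varepsilon\quad(j\in I_2)$$

*can be found with $O(m\kappa\sqrt{\ln m}+\kappa^2+R^2/\delta^2)$ oracle calls deterministically, and with $O(m(\kappa\ln m)^{2/3}+\kappa^2+R^2/\delta^2)$ expected calls using randomization.*

*Proof.* Accept $x$ when the oracle confirms $x\in C_i$, respectively $Ax\in Q_j$. Otherwise return $\{v:\langle\nu,v-x\rangle\ge r\}$, respectively $\{v:\langle\nu,Av-Ax\rangle\ge r\}$. These are $\delta$-tests for $\{x^*\}$. We have $K_i\subset C_i$ and $A(K_{s+j})\subset Q_j$. Apply Theorems 3.1 and 3.2. □

If the sets are sublevel sets of convex functions, we compose those on $\mathcal H_2$ with $A$ and obtain $m$ convex functions on $\mathcal H_1$. The next result needs neither consistency nor knowledge of the optimal value. One evaluation returns the value and a subgradient, chosen by a fixed rule, of one function at one point.

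**Theorem 4.2.** *Let $f_1,\dots,f_m$ be convex and $L$-Lipschitz, let $f=\max_if_i$, and let $0<\varepsilon\le LR$. A deterministic method finds $x\in B$ with $f(x)\le\min_Bf+\varepsilon$ using*

$$O\Big(m\sqrt{\ln m}\,\frac{LR}\varepsilon+\frac{L^2R^2}{\varepsilon^2}\Big)$$

*evaluations. A randomized method does so using $O\big(m(LR\varepsilon^{-1}\ln m)^{2/3}+L^2R^2\varepsilon^{-2}\big)$ expected evaluations.*

*Proof.* Fix a level $\ell$ and $\sigma\in(0,LR]$. Let test $i$ accept $x$ if $f_i(x)\le\ell+\sigma$. Otherwise let it return

$$\{v:f_i(x)+\langle f_i'(x),v-x\rangle\le\ell\},$$

where $f_i'(x)$ is the subgradient. These are $(\sigma/L)$-tests for $\{f\le\ell\}$, and $f_i\le\ell+\sigma$ on $K_i$. Apply Theorem 3.1 or 3.2 with accuracy $\sigma/L$. The result is either a flag, which proves $\min_Bf>\ell$, or a point of $B$ with $f\le\ell+2\sigma$.

We maintain a number $\ell_0\le\min_Bf$ and a point $x\in B$ with $f(x)\le\ell_0+\Delta$. Initially $x=0$, $\Delta=LR$ and $\ell_0=f(0)-LR$.

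Run the above with $\ell=\ell_0+\Delta/3$ and $\sigma=\Delta/6$. If a flag is raised, replace $\ell_0$ by $\ell$. Otherwise replace $x$ by the new point. In both cases $\Delta$ may be replaced by $2\Delta/3$. Stop when $\Delta\le\varepsilon$. The cost bounds of successive stages grow geometrically, so their sum has the order of the last one. □

## 5. Lower bounds

In this section the space is infinite-dimensional. Methods may choose their queries adaptively in any way, subject to measurability in the randomized case.

**Theorem 5.1.** *Let $m\ge2$ and $\kappa\ge4$. Consider families of $m$ nonnegative convex $1$-Lipschitz functions with a common zero in $B$. Up to absolute constant factors, the following numbers of evaluations are necessary in the worst case:*

*(a) $m\kappa+\kappa^2$, for a deterministic method that finds $x$ with $\frac1m\sum_if_i(x)^2\le\varepsilon^2$;*

*(b) $m\kappa^{2/3}+\kappa^2$, for a randomized method that finds $x$ with $\max_if_i(x)\le\varepsilon$ with probability at least $2/3$;*

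*(c) $m\kappa^2$, for a method as in (a) or (b) that evaluates all $m$ functions at each of its query points.*

*For $\kappa\ge8$, the same bounds hold for mean square $\varepsilon$-solutions and $\varepsilon$-solutions, respectively, of the SCFPP. This is so even with $A=I$ and $0$-demicontractive operators for which $I-S_i$ and $I-T_j$ are demiclosed at zero.*

*Proof.* Each construction uses orthonormal vectors $u_1,\dots,u_J$. Put

$$c=R/\sqrt J,\qquad x^*=c\sum_lu_l\in B,\qquad\xi_0(x)=c,\qquad\xi_l(x)=\langle u_l,x\rangle.$$

**Claim 1.** *In (a), more than $\lfloor\kappa/3\rfloor\lfloor m/2\rfloor$ evaluations are needed.*

Let $J=\lfloor\kappa/3\rfloor$, and split the queries into $J$ consecutive blocks of length $\lfloor m/2\rfloor$. Let $E_i$ be the set of blocks in which function $i$ is not queried. Define

$$f_i=\frac12\Big(\sum_{l\in E_i}(\xi_{l-1}-\xi_l)_+^2\Big)^{1/2}.$$

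These functions are convex and $1$-Lipschitz, and they vanish at $x^*$. They are differentiable where they are positive. Elsewhere we return the subgradient $0$.

Choose $u_l$ at the end of block $l$, orthogonal to all queries so far and to $u_1,\dots,u_{l-1}$. Choose $u_J$ orthogonal to the output $x$ as well. At a query to $f_i$ in block $l$, term $l$ is absent and all later terms vanish. So the answer depends only on earlier blocks, and the construction is consistent.

Each $l$ belongs to at least $m/2$ of the sets $E_i$, and $\sum_l(\xi_{l-1}(x)-\xi_l(x))=c$. Hence

$$\frac1m\sum_if_i(x)^2\ge\frac{c^2}{8J}=\frac{R^2}{8J^2}>\varepsilon^2.$$

For the remaining bounds, let $(u_1,\dots,u_J)$ be a uniformly random orthonormal system in a fixed subspace of large finite dimension $d$. Put $\theta=c/(8J)$ and

$$f_i(x)=\max\Big\{0,\ \|x\|-R,\ \max_{l\in E_i}\psi_l(x)\Big\}.$$

The subgradient is taken from the first maximal piece. We use two families.

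- **Family I:** $\psi_l=\frac12(\xi_{l-1}-\xi_l)-\theta$ and $E_i=\{l:\iota_l=i\}$. The indices $\iota_l$ are uniform in $\{1,\dots,m\}$ and independent of each other and of the vectors.
- **Family II:** $\psi_l=\frac12(c-\xi_l)-l\theta$ and $E_i=\{1,\dots,J\}$ for all $i$.

All these functions are convex and $1$-Lipschitz, and they vanish at $x^*$.

Consider a simulated run in which the indices $1,\dots,J$ are revealed in order. At a query $(i,x)$, the first unrevealed index $l$ is revealed if $l\in E_i$. The query is then answered using only those $\psi_l$ whose indices have been revealed.

**Claim 2.** *Fix a bound on the number of queries and take $d$ large. With probability at least $0.99$, the real and simulated runs coincide and, if $J$ is still unrevealed at the end, the output satisfies $\max_if_i(x)>c/(4J)$ in Family I and $f_1(x)>c/4$ in Family II.*

If $\|x\|>6R$, then

$$\psi_l(x)\le R/2+\|x\|/\sqrt2<\|x\|-R.$$

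So such a query is answered correctly, and such an output has $f_i(x)>5R$.

Let $\|x\|\le6R$, and suppose that $|\xi_l(x)|<\theta$ for all indices $l$ unrevealed before the query. In Family I the omitted pieces of $f_i$ are then negative. In Family II they are smaller than the newly revealed piece. So the answer is again correct.

In the simulated run, condition on the method's random choices, the $\iota_l$ and the vectors revealed so far. The next query is then determined. Each unrevealed $u_l$ is uniform on a unit sphere in dimension at least $d-J$. By Chebyshev's inequality, $|\xi_l(x)|\ge\theta$ has probability at most $36R^2/(\theta^2(d-J))$. For large $d$, a union bound over all $l$, all queries and the output makes the total probability smaller than $0.01$.

Finally, $|\xi_J(x)|<\theta$ gives $\sum_l\psi_l(x)>c/4$ in Family I and $\psi_J(x)>c/4$ in Family II. This proves the claim.

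**Claim 3.** *Assertions (a)–(c) hold.*

Use Family II with $J=\lfloor\kappa^2/16\rfloor$, so that $c/4\ge\varepsilon$. Fewer than $J$ queries leave $J$ unrevealed. This proves the terms $\kappa^2$ in (a) and (b). It also proves (c), because all $f_i$ are equal and their $m$ evaluations at one point can be replaced by one.

Use Family I with $J=\lfloor(\kappa/4)^{2/3}\rfloor$, so that $c/(4J)\ge\varepsilon$. Call $l$ *fast* if it is revealed within fewer than $m/2$ queries after becoming the first unrevealed index. Until $l$ is revealed, the simulated answers do not depend on $\iota_l$. So $l$ is fast with probability at most $1/2$.

Revealing $J$ within $mJ/16$ queries requires at least $7J/8$ fast indices. By Markov's inequality this has probability at most $4/7$. Since $4/7+0.01<2/3$, the first term in (b) follows.

**Claim 4.** *The bounds transfer to the SCFPP.*

Take $A=I$, and let the $m$ operators be the subgradient projections

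$$x\mapsto x-\frac{f_i(x)}{\|f_i'(x)\|^2}f_i'(x)\quad\text{if }f_i(x)>0,\qquad x\mapsto x\quad\text{otherwise}.$$

Each can be evaluated with one query. The subgradient inequality gives (3) with $\beta=0$. Moreover $r_i\ge f_i$, so demiclosedness follows from the weak lower semicontinuity of $f_i$.

By convexity $f_i\le\varepsilon$ on $K_i(\varepsilon)$, and hence $f_i(x)\le\varepsilon+\operatorname{dist}(x,K_i(\varepsilon))$. Apply (a)–(c) with $2\varepsilon$ in place of $\varepsilon$. □

Part (c) covers every method that computes the largest residual at each query point, including that of [10], whatever its inertial parameters. The last result explains the convex hull in (2).

**Proposition 5.1.** *Suppose that a deterministic method finds $x$ with $\max_i\|x-S_ix\|\le\varepsilon$ for every family of $m$ $0$-demicontractive operators that have a common fixed point in $B$ and for which all $I-S_i$ are demiclosed at zero. Then it needs more than $m(\kappa^2/4-2)$ evaluations in the worst case.*

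*Proof.* Suppose that it makes $n$ queries, where $1\le n\le m(\kappa^2/4-2)$. We may assume that none is repeated.

Answer the $l$-th query $(i,y)$ by $S_iy=y+\sigma_lu_l$. Here $u_l$ is a unit vector orthogonal to all query points so far, including $y$, and to $u_1,\dots,u_{l-1}$. Take $\sigma_l=2\varepsilon$ if all $m$ operators have now been evaluated at $y$, and $\sigma_l=2\varepsilon/\sqrt n$ otherwise.

Choose a unit vector $u_{n+1}$ orthogonal to all these vectors and to the output $x$. Put

$$x^*=2\varepsilon u_{n+1}+\sum_{l\le n}\sigma_lu_l.$$

Then $\|x^*\|^2\le4\varepsilon^2(n/m+2)\le R^2$. Define $S_iy=x^*$ at all pairs $(i,y)$ that were not queried.

We have $Fix(S_i)=\{x^*\}$, and $\langle y-S_iy,y-x^*\rangle=\|y-S_iy\|^2$ for all $y$. Each $S_i$ is constant outside a finite set of non-fixed points, so $I-S_i$ is demiclosed at zero.

If all operators were evaluated at $x$, one residual there equals $2\varepsilon$. Otherwise some residual equals $\|x-x^*\|\ge2\varepsilon$. In both cases the method fails. □

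## 6. Conclusions

For the accuracy criterion (2), the $m$ evaluations spent on each largest residual can mostly be saved. A moving anchor and a balanced order of visits reduce the deterministic cost from $m\kappa^2$ to $m\kappa+\kappa^2$ in mean square, which is the optimal order. For the maximal error, our deterministic and randomized bounds exceed the lower bounds by at most the factors $\sqrt{\ln m}$ and $(\ln m)^{2/3}$. We do not know whether these factors are necessary.

All bounds count evaluations only. The methods also project onto the intersection of a ball with up to $O(R^2/\delta^2)$ stored half-spaces, and it remains open whether the same bounds can be reached with cheaper steps.
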